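\documentclass[12pt,a4paper,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\CAT}{CAT}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ql}[2]{\langle\overrightarrow{#1},\overrightarrow{#2}\rangle}
\newcommand{\oo}{\mathbf{o}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[A dichotomy for averaged operators]{A dichotomy for averaged operators without common fixed points in $\CAT(0)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

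\begin{abstract}
In a Hilbert space, any expression built from averaged operators by compositions and convex combinations has weakly convergent iterates as soon as it has a fixed point. We determine which expressions in distinct $\alpha$-firmly nonexpansive operators keep this property in all complete $\CAT(0)$ spaces. The answer depends only on the \emph{depth} of the expression, the least number of operations on a path from input to output. If the depth is at most two, the iterates converge weakly and the steps decay at the optimal rate $O(n^{-1/2})$. For the composition of two firmly nonexpansive operators this replaces the known bound $O(1/\log n)$. If the depth is at least three, then every isometry of every bounded complete $\CAT(0)$ space is a restriction of the expression evaluated at metric projections. In particular the barycenter of four projections has convergent iterates, while the midpoint of their two midpoints need not. We also classify the convergent compositions with repeated factors.
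\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

An operator on a Hilbert space is called $\alpha$-averaged if it has the form
\[
T=(1-\alpha)\Id+\alpha A
\]
with $A$ nonexpansive and $\alpha\in(0,1)$. Averaged operators are closed under compositions and convex combinations, and their iterates converge weakly whenever a fixed point exists (see Bauschke and Combettes \cite{BC}). These two facts prove the convergence of every algorithm assembled from averaged operators by the two operations. The ingredients need not have a common fixed point. This is important, since projections onto disjoint sets, or proximal operators of functions with different minimizers, have none.

B\"erd\"ellima \cite{Ber} proposed the $\alpha$-firmly nonexpansive operators as the counterpart of averaged operators in a $\CAT(0)$ space. He obtained rules for compositions and convex combinations, and a convergence theorem, for operators with a common fixed point; see also B\"erd\"ellima, Lauster and Luke \cite{BLL}. Without that hypothesis his composition rule \cite[Lemma 3]{Ber} is conditional, and convergence has been studied one algorithm at a time. Banert \cite{Ban} treated the composition of two proximal operators. Ariza-Ruiz, L\'opez-Acedo and Nicolae \cite{ALN} treated the composition of any two operators with $\alpha=1/2$. For the latter, Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLN} showed that the steps fall below $\varepsilon$ after a number of iterations exponential in $1/\varepsilon$. Sipo\c s \cite{Sip} transferred these results, with the same bound, to a convex combination of two such operators. In the other direction, Lytchak and Petrunin \cite{LP} found three projections whose composition flips a segment, and three whose composition rotates a disc.

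We decide the convergence question for all expressions in which each operator is used once. Call such an expression a \emph{scheme}. Its \emph{depth} is the least number of operations on a path from input to output, where applying an operator and forming a convex combination each count as one. Our main result, Theorem \ref{th:main}, is the following dichotomy for complete $\CAT(0)$ spaces. If the depth is at most two and the resulting operator $R$ has a fixed point, then $x_n:=R^nx_0$ converges weakly to a fixed point and
\[
d(x_n,x_{n+1})\le 12\sqrt{\frac{c}{n+1}}\;d(x_0,\Fix R),
\]
where $c$ depends only on the scheme and on $\alpha$. This order of decay is optimal already in the Euclidean plane. If the depth is at least three, then the scheme, evaluated at suitable metric projections, reproduces any prescribed isometry of any bounded complete $\CAT(0)$ space.

The dividing line separates algorithms that are identical in a Hilbert space. For example, \cite[Section 3.3]{Ber} discusses two ways of averaging several points, by a barycenter or by repeated averaging along geodesics. For projections $P_i$, the operators
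\begin{equation}\label{eq:two-means}
\tfrac14P_1\oplus\tfrac14P_2\oplus\tfrac14P_3\oplus\tfrac14P_4
\qquad\text{and}\qquad
\tfrac12\big(\tfrac12P_1\oplus\tfrac12P_2\big)\oplus\tfrac12\big(\tfrac12P_3\oplus\tfrac12P_4\big)
\end{equation}
have depth two and three. In a compact space the iterates of the first always converge, whereas those of the second can oscillate forever. Thus a notion of averaged operator which includes projections and guarantees convergence cannot be closed even under convex combinations alone.

Section \ref{s:concepts} fixes the terminology. Section \ref{s:calculus} develops a calculus that needs no fixed points and proves the convergence half of the dichotomy. Section \ref{s:realization} proves the other half. In Section \ref{s:projection} we state the full theorem, classify compositions with repeated factors, and answer a question of Sipo\c s on convex combinations.

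\section{Preliminary definitions and notations}\label{s:concepts}

\subsection{$\CAT(0)$ spaces}
A \emph{Hadamard space} is a complete $\CAT(0)$ space. Equivalently \cite[Section 2]{Stu}, it is a nonempty complete metric space $(X,d)$ in which for all $x,y\in X$ there is $m\in X$ with
\begin{equation}\label{eq:CN}
d(m,z)^2\le\tfrac12d(x,z)^2+\tfrac12d(y,z)^2-\tfrac14d(x,y)^2,\qquad\forall z\in X.
\end{equation}
The point $m$ is then the midpoint of the unique geodesic segment $[x,y]$. Products carry the $\ell^2$ metric, and isometries are surjective. We use the following standard facts from Bridson and Haefliger \cite{BH}.

The distance to a closed convex set is a convex function, and a bounded set has a unique circumcenter \cite[Chapter II.2]{BH}. By Reshetnyak's theorem \cite[Chapter II.11]{BH}, gluing finitely many Hadamard spaces along a common closed convex subset $Q$ gives a Hadamard space. The pieces embed isometrically, and points $x,y$ of different pieces have distance $\inf_{q\in Q}(d(x,q)+d(q,y))$. Finally, a disc formed by three Euclidean triangles around a common vertex is $\CAT(0)$ in its length metric if the angles at that vertex sum to at least $2\pi$. This is a case of the link condition \cite[Chapter II.5]{BH}.

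From now on $X$ denotes a Hadamard space.

\subsection{Convex combinations and projections}
For points $z_j\in X$ and positive weights $w_j$ with sum one, the \emph{convex combination} $z=w_1z_1\oplus\dots\oplus w_kz_k$ is the unique minimizer of $\sum_jw_jd(\cdot,z_j)^2$. It satisfies the variance inequality \cite{Bac,Stu}
\begin{equation}\label{eq:variance}
\sum_jw_jd(z_j,z)^2+d(z,y)^2\le\sum_jw_jd(z_j,y)^2,\qquad\forall y\in X.
\end{equation}
The point $z$ lies in every closed convex set containing the $z_j$, so it does not change when $X$ is embedded isometrically in a larger Hadamard space. In a product it is computed coordinatewise. Convex combinations of operators are defined pointwise.

We write $P_C$ for the metric projection onto a nonempty closed convex set $C$. The \emph{proximal operator} $J_G$ of a proper lower semicontinuous convex function $G$ sends $x$ to the unique minimizer of $G+\frac12d(x,\cdot)^2$.

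\subsection{$\alpha$-firmly nonexpansive operators}
The quasilinearization of Berg and Nikolaev \cite{BN} is
\[
\ql{xy}{uv}:=\tfrac12\big(d(x,v)^2+d(y,u)^2-d(x,u)^2-d(y,v)^2\big).
\]
It is symmetric, it is additive in the sense that $\ql{xy}{uv}+\ql{yz}{uv}=\ql{xz}{uv}$, and in a $\CAT(0)$ space it obeys the Cauchy--Schwarz inequality $|\ql{xy}{uv}|\le d(x,y)d(u,v)$. Hence
\[
\psi(x,y;u,v):=d(x,y)^2+d(u,v)^2-2\ql{xy}{uv}\ge0 .
\]
In a Hilbert space $\psi$ equals $\|(y-x)-(v-u)\|^2$. Following \cite{Ber,BLL}, an operator $T:X\to X$ is \emph{$\alpha$-firmly nonexpansive}, where $\alpha\in(0,1)$, if
\begin{equation}\label{eq:firm}
\psi(x,y;Tx,Ty)\le\frac{\alpha}{1-\alpha}\big(d(x,y)^2-d(Tx,Ty)^2\big),\qquad\forall x,y\in X.
\end{equation}
For $\alpha=1/2$ we say \emph{firmly nonexpansive}. This is property $(P_2)$ of \cite{ALN}. It holds for all operators that are firmly nonexpansive in Bruck's sense, in particular for projections and proximal operators \cite[Section 2.2]{KLN}.

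\subsection{Schemes}
\begin{mydef}\label{d:scheme}
\emph{Schemes} and their \emph{depth} are defined recursively.
\begin{enumerate}[(i)]
\item Each of the letters $T_1,T_2,\dots$ is a scheme of depth $1$.
\item If $E_1,E_2$ are schemes with no letter in common, then $E_2E_1$ is a scheme of depth $\dep E_1+\dep E_2$.
\item Let $k\ge2$ and let $E_1,\dots,E_k$ be schemes with pairwise disjoint sets of letters, except that one of them may be the symbol $\Id$, which has depth $0$. For positive weights with sum one, $w_1E_1\oplus\dots\oplus w_kE_k$ is a scheme of depth $1+\min_j\dep E_j$.
\end{enumerate}
\end{mydef}
Substituting operators on $X$ for the letters of $E$ gives an operator $E(T_1,\dots,T_N)$.

\subsection{Weak convergence}
The \emph{asymptotic center} of a bounded sequence $(x_n)$ is the unique minimizer $x^*$ of $\rho(z):=\limsup_nd(x_n,z)^2$. Strong convexity of $\rho$ gives
\begin{equation}\label{eq:center}
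\rho(x^*)+d(x^*,z)^2\le\rho(z),\qquad\forall z\in X.
\end{equation}
The sequence \emph{converges weakly} to $x^*$ if every subsequence has asymptotic center $x^*$. In a locally compact Hadamard space this is convergence in the metric. We refer to \cite[Chapter 3]{Bac}.

\section{Calculus of averaged operators of finite order}\label{s:calculus}

\subsection{The order of an operator}
The Hilbert space calculus rests on the triangle inequality for $\sqrt\psi$, which fails in general $\CAT(0)$ spaces. We therefore keep track of the number of steps. For $\ell\ge1$ put
\[
\Psi_\ell(x,y;u,v):=\inf\sum_{i=1}^{\ell}\psi(p_{i-1},q_{i-1};p_i,q_i),
\]
the infimum being over all chains of pairs with $(p_0,q_0)=(x,y)$ and $(p_\ell,q_\ell)=(u,v)$.

\begin{mydef}
An operator $R:X\to X$ is \emph{averaged of order $\ell$} with constant $c>0$ if
\[
\Psi_\ell(x,y;Rx,Ry)\le c\,\big(d(x,y)^2-d(Rx,Ry)^2\big),\qquad\forall x,y\in X.
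\]
By convention $\Id$ is the only operator of order $0$, and it has every constant.
\end{mydef}

Such operators are nonexpansive. Order one means $\alpha$-firmly nonexpansive, with $c=\alpha/(1-\alpha)$. Order $\ell$ implies order $\ell+1$ with the same constant, because $\psi(x,y;x,y)=0$.

\subsection{Compositions and convex combinations}
\begin{thm}[Calculus]\label{th:calculus}\leavevmode
\begin{enumerate}[(i)]
\item If $S$ and $T$ are averaged of orders $\ell,\ell'\ge1$ with constant $c$, then $TS$ is averaged of order $\ell+\ell'$ with constant $c$.
\item Let $R=w_1R_1\oplus\dots\oplus w_kR_k$ with all $R_j$ nonexpansive. Suppose that $R_j$ is averaged of order $\ell\ge0$ with constant $c$ for all $j$ in a nonempty set $I$. Then $R$ is averaged of order $\ell+1$ with constant $\max\{1,c\}/\sum_{j\in I}w_j$.
\end{enumerate}
\end{thm}
\begin{proof}
For (i), concatenate chains at the pair $(Sx,Sy)$ and add the two inequalities.

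For (ii), put $u_j=R_jx$, $v_j=R_jy$, $u=Rx$ and $v=Ry$. Apply \eqref{eq:variance} to the points $u_j$ with test point $v$, and to the points $v_j$ with test point $u$. The sum of the two inequalities is $\sum_jw_j\ql{u_jv_j}{uv}\ge d(u,v)^2$. In terms of the nonnegative numbers $\psi_j:=\psi(u_j,v_j;u,v)$ and $g_j:=d(x,y)^2-d(u_j,v_j)^2$ this reads
\[
\sum_jw_j(g_j+\psi_j)\le d(x,y)^2-d(u,v)^2 .
\]
For $j\in I$, chains through $(u_j,v_j)$ give $\Psi_{\ell+1}(x,y;u,v)\le cg_j+\psi_j$. Multiply by $w_j$ and sum over $I$.
\end{proof}

Induction on Definition \ref{d:scheme} yields the following.

\begin{corollary}\label{c:order}
If $T_1,\dots,T_N$ are $\alpha$-firmly nonexpansive, then $E(T_1,\dots,T_N)$ is averaged of order $\dep E$, with a constant that depends only on $E$ and $\alpha$.
\end{corollary}

\begin{remark}
Order two does not imply \eqref{eq:firm}, even when $y$ is a fixed point. Let $X$ consist of three rays with a common origin $y$. Let $S$ move each point a distance $4$ towards the end of the first ray, and let $T$ do the same for the second ray. Both are proximal operators of multiples of Busemann functions. The composition $TS$ fixes $y$ and sends the point $x$ at distance $1$ on the third ray to the point at distance $1$ on the second. So $d(TSx,y)=d(x,y)$, although $\psi(x,y;TSx,y)=4$. Thus $TS$ is not quasi $\alpha$-firmly nonexpansive in the sense of \cite{Ber} for any $\alpha$, and the convergence theorem proved there does not apply.
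\end{remark}

\subsection{Operators of order two}
What distinguishes order two is an inequality for pairs that are placed head to tail. A cancellation of the same kind is used for $\alpha=1/2$ in \cite{ALN,KLN}.

\begin{lemma}\label{l:five}
Let $x,y,z\in X$ and let $m$ be the midpoint of $[x,z]$. Then $2d(y,m)^2\le\Psi_2(x,y;y,z)$.
\end{lemma}
\begin{proof}
For all $u,v\in X$, additivity and the Cauchy--Schwarz inequality give
\begin{align*}
\psi(x,y;u,v)+\psi(u,v;y,z)&=d(x,y)^2+d(y,z)^2+2d(u,v)^2-2\ql{xz}{uv}\\
&\ge d(x,y)^2+d(y,z)^2-\tfrac12d(x,z)^2 .
\end{align*}
By \eqref{eq:CN} the last expression is at least $2d(y,m)^2$.
\end{proof}

Consequently an orbit can bend only by shortening its steps. We now make this quantitative.

\begin{thm}\label{th:two}
Let $R$ be averaged of order two with constant $c$. Let $x_n:=R^nx_0$ and $\delta_n:=d(x_n,x_{n+1})$.
\begin{enumerate}[(i)]
\item The sequence $\delta_n$ decreases to $\inf_{x\in X}d(x,Rx)$.
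\item If $\gamma\in(0,1]$ and $d(x_0,x_L)\le KL^{1-\gamma}$ for all integers $L\ge1$, then
\[
\delta_n\le2K\Big(\frac{8c}{n+1}\Big)^{\gamma/2},\qquad\forall n\ge0.
\]
\item If $\Fix R\ne\emptyset$, then $\delta_n\le12\sqrt{c/(n+1)}\,d(x_0,\Fix R)$. Moreover $x_n$ converges weakly to some $x^*\in\Fix R$, and $d(P_{\Fix R}\,x_n,x^*)\to0$.
\end{enumerate}
\end{thm}
\begin{proof}
Since $R$ is nonexpansive, $\delta_n$ is nonincreasing. Let $\sigma_k$ be twice the distance from $x_{k+1}$ to the midpoint of $[x_k,x_{k+2}]$. By Lemma \ref{l:five},
\begin{equation}\label{eq:sigma}
\sigma_k^2\le2\Psi_2(x_k,x_{k+1};Rx_k,Rx_{k+1})\le2c\,(\delta_k^2-\delta_{k+1}^2).
\end{equation}
Fix $j$ and put $r_i:=d(x_j,x_{j+i})$. Convexity of $d(x_j,\cdot)$ and the triangle inequality give $2r_{i+1}\le r_i+r_{i+2}+\sigma_{j+i}$. As $r_1-r_0=\delta_j$, it follows that $r_{i+1}-r_i\ge\delta_j-\sum_{s=0}^{i-1}\sigma_{j+s}$. Summing over $0\le i<L$ and using $r_L\le d(x_0,x_L)$, we get
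\begin{equation}\label{eq:straight}
L\delta_j\le d(x_0,x_L)+\sum_{s=0}^{L-2}(L-1-s)\,\sigma_{j+s}.
\end{equation}
Let $n':=\lfloor n/2\rfloor$ and average \eqref{eq:straight} over $j=n',\dots,n$. There are at least $(n+1)/2$ such indices, and $\sum_{k\ge n'}\sigma_k^2\le2c\,\delta_{n'}^2$ by \eqref{eq:sigma}. So for each $s$ the mean of the numbers $\sigma_{j+s}$ is at most $2\delta_{n'}\sqrt{c/(n+1)}$. Therefore
\begin{equation}\label{eq:key}
\delta_n\le\frac{d(x_0,x_L)}{L}+(L-1)\sqrt{\frac{c}{n+1}}\;\delta_{n'},\qquad\forall n\ge0,\ \forall L\ge1.
\end{equation}

(i) For every $x\in X$ we have $d(x_0,x_L)\le2d(x_0,x)+L\,d(x,Rx)$. Let first $n$ and then $L$ tend to infinity in \eqref{eq:key}. This gives $\lim_n\delta_n\le d(x,Rx)$. The opposite inequality for the infimum holds because $\delta_n=d(x_n,Rx_n)$.

(ii) Take $L=\lceil\sqrt{(n+1)/(8c)}\,\rceil$ in \eqref{eq:key} to obtain
\[
\delta_n\le K\Big(\frac{8c}{n+1}\Big)^{\gamma/2}+\frac{\delta_{n'}}{\sqrt8}.
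\]
Since $n+1\le2(n'+1)$, the numbers $t_n:=(n+1)^{\gamma/2}\delta_n$ satisfy $t_n\le K(8c)^{\gamma/2}+t_{n'}/2$. This gives $t_n\le2K(8c)^{\gamma/2}$, first for $n=0=n'$ and then for all $n$ by induction.

(iii) The rate is (ii) with $\gamma=1$ and $K=2d(x_0,\Fix R)$. The rest is the usual argument for Fej\'er monotone sequences. For $p\in\Fix R$ the distance $d(x_n,p)$ is nonincreasing, so $(x_n)$ is bounded. Let $z$ be the asymptotic center of a subsequence $(x_{n_k})$. From $d(Rz,x_{n_k})\le d(z,x_{n_k})+\delta_{n_k}$ and the uniqueness of the center we get $Rz=z$. In particular the center $x^*$ of the whole sequence is fixed. Since $d(x_n,z)$ and $d(x_n,x^*)$ converge, we have $\rho(z)\le\rho(x^*)$, so $z=x^*$. This is weak convergence. Finally, $\Fix R$ is closed and convex, and $p_n:=P_{\Fix R}\,x_n$ satisfies $\rho(p_n)\le d(x_n,p_n)^2\le d(x_n,x^*)^2$. By \eqref{eq:center}, $d(p_n,x^*)^2\le d(x_n,x^*)^2-\rho(x^*)\to0$.
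\end{proof}

The last step uses only Fej\'er monotonicity and weak convergence to a fixed point. So the additional regularity condition in \cite[Theorem 3]{Ber} can be omitted.

\section{Realization of isometries by projections}\label{s:realization}

In this section $F$ is a bounded Hadamard space and $U$ is an isometry of $F$. We call a Hadamard space \emph{admissible} if it is bounded, and also compact in case $F$ is compact. Finite gluings and products with compact convex Euclidean sets preserve admissibility.

\subsection{Some preliminary results}
A \emph{copy} of $F$ in $X$ is an isometric embedding $a:F\to X$. Its image is closed and convex. Two copies $a,b$ are \emph{parallel at distance $D\ge0$} if there is an isometric embedding of $F\times[0,D]$ into $X$ that restricts to $a$ and $b$ at the two ends. Its image is the \emph{prism} between $a$ and $b$. In this case $P_{b(F)}\circ a=b$, and for $s,s'\in\mathbb R$ the copies $(a,s)$ and $(b,s')$ in $X\times\mathbb R$ are parallel at distance $\sqrt{D^2+(s-s')^2}$.

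We say that a scheme $E$ \emph{carries} $a$ to $b$ if there are sets $C_1,\dots,C_N\subseteq X$, each the image of a copy of $F$, such that
\[
E(P_{C_1},\dots,P_{C_N})\circ a=b .
\]
This remains true in any larger Hadamard space. It also implies that $E$ carries $aU$ to $bU$.

\begin{lemma}\label{l:one}
Let $a,b$ be parallel copies in an admissible space $X$, and let $E$ be any scheme. Then $E$ carries $a$ to $b$ in some admissible space containing $X$.
\end{lemma}
\begin{proof}
In $F\times[0,s]$, substitute the projection onto $F\times\{s\}$ for every letter. By induction on $E$, the resulting operator is $(f,t)\mapsto(f,(1-\mu)t+\mu s)$, where $\mu\in(0,1]$ depends only on $E$. Let $D$ be the distance between $a$ and $b$. Choose $s=D/\mu$ and glue $F\times[0,s]$ to $X$ along the prism $F\times[0,D]$.
\end{proof}

\begin{lemma}\label{l:book}
Let $X$ be obtained by gluing Hadamard spaces $X_1,\dots,X_k$, $k\ge2$, along a common closed convex set $Q$. Suppose that the points $z_j\in X_j$ have the same projection $q$ onto $Q$, and that $w_jd(z_j,q)$ does not depend on $j$. Then $w_1z_1\oplus\dots\oplus w_kz_k=q$.
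\end{lemma}
\begin{proof}
Put $r_j:=d(z_j,q)$ and $\kappa:=w_jr_j$. For $i\ne j$ we have $d(z_i,z_j)=r_i+r_j$. Given $y\in X$, the numbers $t_j:=d(y,z_j)-r_j$ therefore satisfy $t_i+t_j\ge0$ for $i\neq j$. Hence $\sum_jt_j\ge0$, and
\[
\sum_jw_jd(y,z_j)^2\ge\sum_jw_jr_j^2+2\kappa\sum_jt_j\ge\sum_jw_jd(q,z_j)^2.\qedhere
\]
\end{proof}

\subsection{A twisted triangle}
For a flip of a segment and a rotation of a disc, the next proposition is due to Lytchak and Petrunin \cite{LP}. From the appendix of their paper we take the idea of dividing a space that winds infinitely often around a point by a screw motion. Their space is a cone over a Riemannian manifold with boundary. For general $F$ we use a chain of convex gluings and check the curvature bound directly.

\begin{proposition}\label{p:triangle}
There are an admissible space $Y$, a number $\Lambda>0$ and copies $a_0,a_1,a_2,a_3$ of $F$ in $Y$ such that $a_3=a_0U$ and $a_{i-1},a_i$ are parallel at distance $\Lambda$ for $i=1,2,3$.
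\end{proposition}
\begin{proof}
\emph{Step 1: an infinite chain.} The circumcenter $o$ of $F$ is fixed by $U$. Write $|f|:=d(f,o)$ and choose $r>0$ with $|f|\le r$ on $F$. Put
\[
A:=F\times[-2r,2r],\qquad K^{\pm}:=\{(f,t)\in A:\ \pm t\ge\sqrt3\,|f|\}.
\]
The sets $K^\pm$ are closed and convex, they meet only in $(o,0)$, and $F\times\{\pm2r\}\subseteq K^\pm$. For $i\in\mathbb Z$ let $A_i$ be a replica of $A$, with points $(f,t)_i$. Glue $A_i$ to $A_{i+1}$ by
\[
(f,t)_i=(f,-t)_{i+1},\qquad(f,t)\in K^+ .
\]
By Reshetnyak's theorem, each finite union of consecutive pieces is $\CAT(0)$ and embeds isometrically in the larger ones. So the union $Z$ of all pieces is $\CAT(0)$. The points $(o,0)_i$ become a single point $\oo$, and we write $\|x\|:=d(x,\oo)$. The formula $g(f,t)_i:=(U^{-1}f,t)_{i+3}$ defines an isometry $g$ of $Z$ which fixes $\oo$.

\emph{Step 2: an angular coordinate.} For $x=(f,t)_i\ne\oo$ define $\varphi\in[0,\pi]$ by $(-t,|f|)=\|x\|(\cos\varphi,\sin\varphi)$. The sets $K^-$ and $K^+$ correspond to $\varphi\le\pi/6$ and $\varphi\ge5\pi/6$. Hence
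\[
\theta(x):=\frac{2\pi}{3}\,i+\min\Big\{\max\Big\{\varphi-\frac\pi6,\,0\Big\},\,\frac{2\pi}3\Big\}
\]
is well defined on $Z\setminus\{\oo\}$, and $\theta(gx)=\theta(x)+2\pi$. We claim that
\begin{equation}\label{eq:cone}
d(x,y)^2\ge\|x\|^2+\|y\|^2-2\|x\|\|y\|\cos\big(\min\{\pi,|\theta(x)-\theta(y)|\}\big).
\end{equation}
This says that $x\mapsto(\|x\|,\theta(x))$ is a $1$-Lipschitz map into the Euclidean cone over $\mathbb R$ \cite[Chapter I.5]{BH}, with $\oo$ sent to the apex. By the definition of the glued metric, it is enough to check this on each $A_i$. There it holds because $(f,t)\mapsto(-t,|f|)$ is $1$-Lipschitz and $\theta$ is a $1$-Lipschitz function of $\varphi$.

In particular, if $|\theta(x)-\theta(y)|\ge\pi$, then $d(x,y)$ takes its largest possible value $\|x\|+\|y\|$.

\emph{Step 3: the quotient.} Let $Y:=Z/\langle g\rangle$ with $d(\bar x,\bar y):=\inf_kd(x,g^ky)$. By Step 2, all but finitely many terms equal $\|x\|+\|y\|$, so the infimum is attained. Thus $Y$ is a metric space and the quotient map is $1$-Lipschitz. Any two points of $Y$ are joined by a geodesic that is the image of a segment of the same length in $Z$. Call such geodesics \emph{special}.

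If $x,y\in A_i\setminus\{\oo\}$ and $k\ne0$, then $|\theta(x)-\theta(g^ky)|\ge4\pi/3$. So each $A_i$ embeds isometrically in $Y$. The images of $A_0,A_1,A_2$ cover $Y$. Hence $Y$ is complete and bounded, and it is compact if $F$ is. Let $a_if$ be the image of $(f,-2r)_i$. Then $A_i$ provides a prism between $a_i$ and $a_{i+1}$, with $\Lambda=4r$. Moreover $(f,-2r)_3=g(Uf,-2r)_0$, so $a_3=a_0U$.

\emph{Step 4: the curvature bound.} By the characterization \eqref{eq:CN}, it suffices to prove the $\CAT(0)$ inequality for triangles with special sides. We show that each such triangle is the image, under a $1$-Lipschitz map that is isometric on each side, of a geodesic triangle in some $\CAT(0)$ space.

Lift the sides to a chain $[x_0,x_1]$, $[x_1,x_2]$, $[x_2,x_3]$ in $Z$, with $x_3=g^kx_0$. If $k=0$ we are done. If the chain passes through $\oo$, apply $g^{-k}$ to the part that follows one such passage. The new chain is closed and has the same image. Its three sides are geodesics, because they project onto geodesics of the same length. So we are done in this case too.

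In the remaining case $k\ne0$ and the chain avoids $\oo$. Let $\beta_j$ be the angle at the vertex corresponding to $\oo$ in the Euclidean comparison triangle for $(\oo,x_{j-1},x_j)$. Then $\beta_j<\pi$, so \eqref{eq:cone} gives $\beta_j\ge|\theta(x_j)-\theta(x_{j-1})|$. Therefore
\[
\beta_1+\beta_2+\beta_3\ge|\theta(g^kx_0)-\theta(x_0)|\ge2\pi .
\]
In particular all $\beta_j$ are positive, and the three comparison triangles glue cyclically to a $\CAT(0)$ disc $\Sigma$.

Map each edge of $\Sigma$ by arc length onto the image in $Y$ of the corresponding segment of $Z$. This is consistent, since $[\oo,x_0]$ and $[\oo,x_3]$ have the same image. By the $\CAT(0)$ inequality in $Z$, the map does not increase the Euclidean distance between two boundary points of any one of the three triangles. The distance in $\Sigma$ between points on edges is an infimum of sums of such distances. So the map is $1$-Lipschitz on the union of the edges. The three outer edges go to geodesics of the same length, so they are geodesics of $\Sigma$. They form the required triangle.
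\end{proof}

\subsection{Schemes of depth at least three}
We first show that any scheme of depth at least two can do the work of two sides of the twisted triangle.

\begin{lemma}\label{l:twosides}
Let $\dep E\ge2$ and $D\ge2\Lambda$. There is an admissible space with copies $a,b$ of $F$ such that $E$ carries $a$ to $b$, and $b$ is parallel to $aU$ at distance $D$.
\end{lemma}
\begin{proof}
Let $s:=\sqrt{D^2-\Lambda^2}\ge\Lambda$, and let $I$ be a compact interval containing all the second coordinates used below. In $Y\times I$ put $a:=(a_0,0)$ and $b:=(a_2,s)$. Then $b$ is parallel to $aU=(a_3,0)$ at distance $D$.

Suppose that $E=E_2E_1$. The copy $(a_1,0)$ is parallel to both $a$ and $b$, so two applications of Lemma \ref{l:one} finish the proof. Here and below the choices of sets for different subschemes are independent, since they have no letter in common.

Suppose that $E=w_1E_1\oplus\dots\oplus w_kE_k$. Since $\dep E\ge2$, no $E_j$ is $\Id$. Let $Q$ be the prism between $b$ and $aU$, and glue $k$ replicas of $Y\times I$ along $Q$. The copies $a$ and $b$ take values in $Q$, so they are common to all replicas. Choose $s_j\ge\Lambda$ so that $w_j(\Lambda^2+s_j^2)^{1/2}$ does not depend on $j$. Let $b_j$ be the copy $(a_1,s+s_j)$ in the $j$th replica. It is parallel to $a$, so by Lemma \ref{l:one} we can enlarge the space until $E_j$ carries $a$ to $b_j$ for every $j$.

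We claim that $P_Qb_jf=bf$ for all $f\in F$. Every point of $Q$ has the form $z=(y,(1-t)s)$, where $t\in[0,1]$ and $d(y,a_2(F))=t\Lambda$. Since $d(a_1f,a_2(F))=\Lambda$ and $ss_j\ge\Lambda^2$,
\begin{align*}
d(b_jf,z)^2&\ge(1-t)^2\Lambda^2+(s_j+ts)^2\\
&\ge\Lambda^2+s_j^2+2t(ss_j-\Lambda^2)\ge\Lambda^2+s_j^2=d(b_jf,bf)^2 .
\end{align*}
This proves the claim. Lemma \ref{l:book} now gives $w_1b_1f\oplus\dots\oplus w_kb_kf=bf$. So $E$ carries $a$ to $b$.
\end{proof}

\begin{thm}[Realization]\label{th:three}
If $\dep E\ge3$, then there is an admissible space with a copy $a$ of $F$ such that $E$ carries $a$ to $aU$.
\end{thm}
\begin{proof}
Let $E=E_2E_1$. One of the factors has depth at least two. Apply Lemma \ref{l:twosides} to it, so that it carries $a$ to $b$, and hence $aU$ to $bU$. By Lemma \ref{l:one} we may assume that the other factor carries $b$ to $aU$. If the first of these factors is $E_1$, then $E$ carries $a$ to $aU$. If it is $E_2$, then $E$ carries $b$ to $bU$, and $b$ is the required copy.

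Let $E=w_1E_1\oplus\dots\oplus w_kE_k$. Every $E_j$ has depth at least two. Apply Lemma \ref{l:twosides} to $E_j$ with $D_j=2\Lambda/w_j$, obtaining a space $X_j$ with copies $a^{(j)}$ and $b^{(j)}$. Glue the spaces $X_j$ by identifying all the $a^{(j)}$ with one copy $a$. The point $b^{(j)}f$ has projection $aUf$ onto $a(F)$ and lies at distance $D_j$ from it. By Lemma \ref{l:book}, $w_1b^{(1)}f\oplus\dots\oplus w_kb^{(k)}f=aUf$. So $E$ carries $a$ to $aU$.
\end{proof}

\section{Cyclic and averaged projections}\label{s:projection}

\subsection{The dichotomy}
\begin{thm}\label{th:main}
Let $E$ be a scheme in $N$ letters.

\textup{(A)} Suppose that $\dep E\le2$ and $\alpha\in(0,1)$. There is $c=c(E,\alpha)$ with the following property. Let $T_1,\dots,T_N$ be $\alpha$-firmly nonexpansive operators on a Hadamard space, let $R:=E(T_1,\dots,T_N)$ and let $x_n:=R^nx_0$. Then $d(x_n,x_{n+1})\to\inf_xd(x,Rx)$. If $\Fix R\ne\emptyset$, then $x_n$ converges weakly to a fixed point of $R$ and
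\begin{equation}\label{eq:rate}
d(x_n,x_{n+1})\le12\sqrt{\frac c{n+1}}\;d(x_0,\Fix R).
\end{equation}
If each $T_i$ has a fixed point, then, whether or not $R$ has one,
\begin{equation}\label{eq:rate4}
d(x_n,x_{n+1})\le4K\Big(\frac c{n+1}\Big)^{1/4},\qquad K^2:=\frac{\alpha}{1-\alpha}\sum_{i=1}^Nd(x_0,\Fix T_i)^2 .
\end{equation}

\textup{(B)} Suppose that $\dep E\ge3$. Let $U$ be an isometry of a bounded Hadamard space $F$. There are a bounded Hadamard space $X$ containing $F$ isometrically, compact if $F$ is compact, and closed convex sets $C_1,\dots,C_N\subseteq X$ isometric to $F$, such that
\[
E(P_{C_1},\dots,P_{C_N})|_F=U .
\]
In particular, for suitable segments in a compact Hadamard space, this operator has both a fixed point and an orbit of period two.
\end{thm}
\begin{proof}
Part (B) is Theorem \ref{th:three}. For its last statement take $F=[-1,1]$ and $Uf=-f$. Except for \eqref{eq:rate4}, part (A) follows from Corollary \ref{c:order} and Theorem \ref{th:two}.

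To prove \eqref{eq:rate4}, let $p\in\Fix T_i$, $x\in X$ and $s:=d(x,T_ix)$. Then $\psi(x,p;T_ix,p)=s^2$. The Cauchy--Schwarz inequality and \eqref{eq:firm} give
\begin{align*}
d(T_ix,x_0)^2-d(x,x_0)^2&\le d(T_ix,p)^2-d(x,p)^2+2s\,d(x_0,p)\\
&\le-\frac{1-\alpha}{\alpha}s^2+2s\,d(x_0,p)\le\frac{\alpha}{1-\alpha}\,d(x_0,p)^2 .
\end{align*}
Uniform bounds for the increase of $d(\cdot,x_0)^2$ add under composition. By \eqref{eq:variance} they are averaged under convex combination. Hence $d(Rx,x_0)^2\le d(x,x_0)^2+K^2$ for all $x$, and so $d(x_0,x_L)\le K\sqrt L$. Now apply Theorem \ref{th:two} (ii) with $\gamma=1/2$.
\end{proof}

\begin{remark}
For no scheme can the order of the uniform bound \eqref{eq:rate} be improved. On $X=\mathbb C$ let every $T_i$ be multiplication by $1-\alpha+\alpha e^{\mathrm it}$. Then $R$ is multiplication by $q(e^{\mathrm it})$, where $q$ is a nonconstant polynomial with nonnegative coefficients and $q(1)=1$. As $t\downarrow0$ we have $|q(e^{\mathrm it})|\ge1-O(t^2)$ and $|1-q(e^{\mathrm it})|\sim q'(1)t$. For $x_0=1$, $t=n^{-1/2}$ and large $n$, the step $d(x_n,x_{n+1})$ is thus at least a positive constant times $n^{-1/2}$.
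\end{remark}

\begin{corollary}
In case \textup{(A)}, suppose that $\Fix R\neq\emptyset$ and that for some $\kappa>0$ the error bound $d(x,\Fix R)\le\kappa\,d(x,Rx)$ holds along the orbit. Then $x_n$ converges strongly, at a linear rate.
\end{corollary}
\begin{proof}
Let $m\ge576\,c\kappa^2$. Applying \eqref{eq:rate} with starting point $x_n$ gives $d(x_{n+m},\Fix R)\le\frac12d(x_n,\Fix R)$. Moreover $d(x_n,x_{n+k})\le2d(x_n,\Fix R)$ for all $k\ge0$.
\end{proof}

\subsection{Cyclic projections and repeated factors}
The composition of two $\alpha$-firmly nonexpansive operators falls under (A), with $c=\alpha/(1-\alpha)$. The composition of three relaxed projections $(1-\lambda)\Id\oplus\lambda P_i$ falls under (B), however small $\lambda>0$ is.

One might hope to recover convergence by reusing operators, as in the symmetric products $J_GJ_HJ_G$ or $P_1P_2P_3P_2P_1$. We show that this helps only in the obvious cases. A \emph{word} is a composition $W=T_{i_m}\cdots T_{i_1}$ in which letters may repeat. It is \emph{primitive} if it is not a power of a shorter word. We read the indices $k$ of $i_k$ modulo $m$, so primitivity means that no nontrivial cyclic shift preserves the sequence $(i_k)$.

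We say that $W$ is \emph{convergent} for a class of operators if, in every Hadamard space and for every substitution from the class, its iterates converge weakly whenever it has a fixed point. We say that $W$ \emph{realizes all isometries} with the class if, for all $F$ and $U$ as in Section \ref{s:realization}, some substitution from the class on an admissible space containing $F$ restricts to $U$.

\begin{lemma}\label{l:decouple}
Let $W$ have length $m\ge3$. Suppose that there are points $u_0,u_1,\dots,u_m=u_0$ in a Euclidean space, and affine functions $h_1,\dots,h_m$ with $\nabla h_k=u_{k-1}-u_k$, such that
\begin{equation}\label{eq:strict}
h_j(u_k)<h_k(u_k)\qquad\text{whenever }j\ne k\text{ and }i_j=i_k .
\end{equation}
Then $W$ realizes all isometries with proximal operators. If also $h_k(u_k)=0$ for all $k$, then it does so with projections.
\end{lemma}
\begin{proof}
Take $Y$ and $a_0,\dots,a_3$ from Proposition \ref{p:triangle}, and put $a_k:=a_3$ for $3<k\le m$. Then $a_{k-1}$ and $a_k$ are parallel at some distance $D_k\le\diam Y$. Multiplying a metric by a constant, and functions by its square, changes neither projections nor proximal operators. We may therefore rescale $F$ and $Y$ so that $(\diam Y)^2$ is smaller than all the gaps in \eqref{eq:strict}.

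Let $X:=Y\times B$, where $B$ is a closed ball containing the points $u_k$. Define copies $z_kf:=(a_kf,u_k)$ for $0\le k\le m$, and continuous convex functions
\[
\phi_k(y,u):=D_k\,d(y,a_k(F))+h_k(u),\qquad G_i:=\max\{\phi_k:\ 1\le k\le m,\ i_k=i\}.
\]
For $y\in Y$ and $s:=d(a_{k-1}f,y)$ we have
\[
\tfrac12s^2+D_k\,d(y,a_k(F))\ge\tfrac12s^2+D_k(D_k-s)\ge\tfrac12D_k^2,
\]
with equality at $y=a_kf$. The function $h_k(u)+\frac12|u-u_{k-1}|^2$ is minimal at $u_k$. Hence $z_kf$ minimizes $\phi_k+\frac12d(z_{k-1}f,\cdot)^2$.

Now $G_{i_k}\ge\phi_k$, with equality at $z_kf$ by \eqref{eq:strict} and the choice of scale. So $J_{G_{i_k}}z_{k-1}f=z_kf$. If all $h_k(u_k)$ vanish, put $C_i:=\{G_i\le0\}$. Then $z_kf\in C_{i_k}$, and $\phi_k\le0=\phi_k(z_kf)$ on $C_{i_k}$. So $P_{C_{i_k}}z_{k-1}f=z_kf$. In both cases $W\circ z_0=z_m=z_0U$.
\end{proof}

\begin{thm}\label{th:words}
Let $W$ be a word.
\begin{enumerate}[(i)]
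\item If $W$ is a power of a word of length at most two, then it is convergent for $\alpha$-firmly nonexpansive operators. Otherwise it realizes all isometries with proximal operators.
\item If $W$ contains at most two different letters, then it is convergent for projections. Otherwise it realizes all isometries with projections.
\end{enumerate}
\end{thm}
\begin{proof}
If a power of a nonexpansive operator $R$ has a fixed point, then $R$ has a periodic orbit and fixes its circumcenter. So the first half of (i) follows from Theorem \ref{th:main}. Since projections are idempotent, a word in at most two projections reduces, up to renaming, to $P_1$, $(P_1P_2)^k$ or $(P_1P_2)^kP_1$. The $n$th iterate of the last one is $(P_1P_2)^{kn}P_1$, and its fixed points lie in the range of $P_1$, so they are fixed by $(P_1P_2)^k$. This gives the first half of (ii).

If a word realizes all isometries, then so does its $k$th power. Indeed, the $k$th power of the isometry $(f_1,\dots,f_k)\mapsto(Uf_k,f_1,\dots,f_{k-1})$ of $F^k$ acts as $U$ on $F\times\{o\}^{k-1}$. It therefore suffices to treat primitive words.

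For (i), let $W$ be primitive of length $m\ge3$, with $i_k\in\{1,\dots,N\}$. Put $M:=N+2$ and $u_k:=\sum_{s\ge0}i_{k-s}M^{-s}$. The numbers $u_1,\dots,u_m$ are distinct, by primitivity and the uniqueness of these expansions in base $M$. We have $u_{k-1}=M(u_k-i_k)$. So $u_{k-1}-u_k$ is the derivative at $u_k$ of the strictly convex function $\frac12(M-1)u^2-Mi_ku$, which depends only on the letter $i_k$. Let $h_k$ be its tangent at $u_k$. Then \eqref{eq:strict} holds and Lemma \ref{l:decouple} applies.

For (ii), first merge equal adjacent letters. If then $i_1=i_m$, delete the first factor to be applied. This does not change the operator on $C_{i_m}$, a set which contains any copy of $F$ on which the shortened word acts as $U$. Passing to the primitive root, we may assume that $W$ is primitive, $m\ge3$, and $i_k\ne i_{k-1}$ for all $k$ modulo $m$.

Let $B_i$ be the closed ball of small radius $\eta$ about the standard basis vector $e_i\in\mathbb R^N$. By Brouwer's theorem there is an $m$-periodic sequence with $u_k=P_{B_{i_k}}u_{k-1}$. Write $u_k=e_{i_k}+\eta\nu_k$. Then $\nu_k$ is the unit vector in the direction of $u_{k-1}-u_k$, and
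\[
\nu_k=\frac{e_{i_{k-1}}-e_{i_k}}{\sqrt2}+O(\eta),\qquad\langle\nu_k,\nu_{k-1}\rangle\le-\frac12+O(\eta)<0 .
\]
Suppose that $u_j=u_k$. Then $i_j=i_k$ and $\nu_j=\nu_k$, and hence $i_{j-1}=i_{k-1}$. The vector $u_{j-1}-u_{k-1}=\eta(\nu_{j-1}-\nu_{k-1})$ is a multiple of $\nu_k$ and is orthogonal to $\nu_{j-1}+\nu_{k-1}$. Since $\langle\nu_k,\nu_{j-1}+\nu_{k-1}\rangle<0$, it vanishes. Repeating the argument shows that the shift by $j-k$ preserves the word. So $u_1,\dots,u_m$ are distinct. The function $h_k(u):=\langle u_{k-1}-u_k,u-u_k\rangle$ vanishes at $u_k$ and is negative on the rest of $B_{i_k}$. Thus Lemma \ref{l:decouple} applies again.
\end{proof}

Part (A) of Theorem \ref{th:main} allows some of the $T_i$ to coincide. We do not classify the expressions of larger depth that contain both repeated letters and convex combinations.

\textbf{Historical remarks:} Bauschke \cite{Bau} proved that every composition of projections in a Hilbert space is asymptotically regular, that is, $d(x_n,x_{n+1})\to0$. Kohlenbach \cite{Koh} gave a polynomial rate. Ba\v c\'ak \cite{Bac2} asked whether both results extend to Hadamard spaces. Lytchak and Petrunin \cite{LP} answered negatively for three sets, and positively for two sets with the rate $o(n^{-1/2})$, which in that special case is better than \eqref{eq:rate4}. Theorem \ref{th:main} answers the corresponding question for every scheme of projections. Asymptotic regularity holds in all Hadamard spaces exactly when the depth is at most two, and the rate is then polynomial.

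\subsection{Averaged projections}
We finish with the consequences for parallel methods. The first follows at once from Theorems \ref{th:calculus} and \ref{th:main}, and it covers the two operators in \eqref{eq:two-means}.

\begin{corollary}
The conclusions of Theorem \ref{th:main} \textup{(A)} hold for $w_1T_1\oplus\dots\oplus w_NT_N$ with $c=\max\{1,\alpha/(1-\alpha)\}$, independently of $N$ and of the weights. For an average of $N\ge2$ distinct letters formed by nested two-term combinations, they hold in all Hadamard spaces if and only if one of the two outermost terms is a single letter.
\end{corollary}

Sipo\c s \cite[Section 1]{Sip} raised the question whether convex combinations in a $\CAT(0)$ space preserve firm nonexpansiveness, either in Bruck's sense or in the sense of $(P_2)$. The answer to both is negative, even if one allows any loss in the constant.

\begin{corollary}
For every $w\in(0,1)$ there are two segments $C_1,C_2$ in a compact Hadamard space such that $(1-w)P_{C_1}\oplus wP_{C_2}$ is not $\alpha$-firmly nonexpansive for any $\alpha\in(0,1)$.
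\end{corollary}
\begin{proof}
The scheme $T_3\big((1-w)T_1\oplus wT_2\big)$ has depth three. By Theorem \ref{th:main} (B) there are three segments for which the resulting operator has a fixed point and an orbit of period two. If the inner factor were $\alpha$-firmly nonexpansive, this operator would be averaged of order two by Theorem \ref{th:calculus}. That contradicts Theorem \ref{th:two}.
\end{proof}

\end{document}
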